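# The exact exponential rate of data-driven harmonic output regulation for a class of single-input nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how fast the steady-state error of a contraction-based harmonic regulator can decay with the number $\ell$ of oscillators. We study the regulators of Hu, De Persis, Simpson-Porco and Tesi for plants with one input, one regulated output and globally Lipschitz nonlinearities. We assume that their design is feasible for every $\ell$, exclude one borderline case, and place no bound on the gains. With noise-free data of full rank, one additional column in their semidefinite program makes the error $O(e^{-\kappa\ell})$ for any $\kappa<\kappa_*$, also for non-minimum-phase plants. The exponent $\kappa_*>0$ is an explicit function of the largest delay that the zero dynamics tolerate. If $\kappa_*$ is finite and the exosystem excites the nonlinearity, there is a smooth nonlinearity for which no gain that enforces contraction in a constant metric achieves a larger worst-case exponent.

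*Keywords:* Data-driven control, nonlinear systems, output regulation, performance limitations

## 1. Introduction

A nonlinear plant driven by a periodic signal generates infinitely many harmonics, and a finite bank of oscillators cancels only some of them. Harmonic regulation accepts this and asks that the first $\ell$ harmonics of the steady-state error vanish [3, 5]. Building on [2], Hu, De Persis, Simpson-Porco and Tesi [1] obtain such a regulator directly from data, through a semidefinite program (SDP) that makes the closed loop contractive.

Theorem 1 of [1] bounds the root mean square error by a constant times $1/(\ell+1)$. As its authors point out, the constant depends on the regulator, so the bound does not show that the error tends to zero. This leaves open whether the error can be made small, and at what rate.

In this note we answer both questions for plants with scalar input and error. We assume that the design is feasible for all $\ell$, up to one borderline case (Assumption 1). The answer depends on a single number $\tau_*\in(0,\infty]$. Roughly, $\tau_*$ is the longest time for which the error can be held at zero after a perturbation without losing the small-gain property that certifies contraction. If $D$ is the period, set

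$$
\kappa_*=2\log(\sec\theta+\tan\theta)-2\sin\theta,\qquad \text{where }\ \tan\theta-\theta=\frac{\pi\tau_*}{D},\quad 0<\theta\le\frac\pi2 . \tag{1}
$$

Given data of full rank, a small modification of the SDP attains every exponent below $\kappa_*$, for every $C^1$ nonlinearity with the given Lipschitz bound (Theorem 1). If $\tau_*<\infty$ and an excitation condition holds, we construct one $C^\infty$ nonlinearity for which the best worst-case error over all constant-metric contractive gains is $e^{-\kappa_*\ell+o(\ell)}$ (Theorem 2). For the same nonlinearity, other contractive linear regulators that regulate the linear part of the plant cannot be more than exponentially accurate in their order (Theorem 3).

The closest rate we know is that of Astolfi, Praly and Marconi [4]. They prove $O(1/\ell)$ with a uniform constant for minimum-phase systems in normal form. They keep the high-gain parameter fixed, whereas we do not bound the gains. Li et al. [6] extend [1] to almost periodic signals and noisy data, with an error bound of the same type as in [1]. Liu and Guo [7] obtain exact regulation from data when the regulator equations have a state solution linear in the exosignal. Bin, Astolfi and Marconi [8] show that exact regulation cannot in general be made robust by a finite-dimensional regulator. We know of no earlier matching upper and lower bounds for this problem.

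Several of our tools are classical. Poisson integrals as performance limitations are due to Freudenberg and Looze [9]. Regulation is treated as a boundary constraint in $H_\infty$ control in [10, 11], and commutant lifting is applied to delays in [13]. Our weight is a Chebyshev–Markov rational function (see [15]), built from sections of the type introduced by Zobel [14].

*Outline.* Section 2 describes the plants and the problem, and Section 3 defines $\tau_*$. The regulator is designed in Section 4 and shown to be optimal in Section 5. Section 6 discusses general linear regulators. Two longer proofs are in the appendices.

## 2. Systems of interest and the accuracy problem

Consider the plant of [1] with scalar $u$ and $e$,

$$
\dot w=Sw,\qquad \dot x=Ax+FQ(x)+Bu+Pw,\qquad e=Cx+HQ(x)+Q_ew . \tag{2}
$$

The library $Q:\mathbb R^n\to\mathbb R^d$ is continuously differentiable and satisfies

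$$
\frac{\partial Q}{\partial x}(x)^\top\frac{\partial Q}{\partial x}(x)\preceq R^\top R\qquad\text{for all }x. \tag{3}
$$

Without loss of generality the known matrix $R$ has full row rank. All solutions of the exosystem are $D$-periodic, and we rescale time so that $D=2\pi$. Then $S$ is diagonalizable, with eigenvalues $ik$ for some integers $|k|\le\ell_0$.

The regulator is

$$
\dot\eta=\Phi\eta+Ge,\qquad u=K\xi+K_vQ(x),\qquad \xi=\operatorname{col}(x,\eta). \tag{4}
$$

Here $\Phi$ has order $2\ell+1$ and eigenvalues $ik$, $|k|\le\ell$, the pair $(\Phi,G)$ is controllable, and $\ell\ge\ell_0$. The closed loop is

$$
\dot\xi=\mathcal A_K\xi+\mathcal F_KQ(x)+\mathcal Pw,\qquad \mathcal A_K=\mathcal A+\mathcal BK,\quad \mathcal F_K=\mathcal F+\mathcal BK_v, \tag{5}
$$

where $\mathcal A=\left[\begin{smallmatrix}A&0\\GC&\Phi\end{smallmatrix}\right]$, $\mathcal B=\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]$, $\mathcal F=\left[\begin{smallmatrix}F\\GH\end{smallmatrix}\right]$ and $\mathcal P=\left[\begin{smallmatrix}P\\GQ_e\end{smallmatrix}\right]$.

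As in [1], the gain $\mathcal K=[K\ \ K_v]$ is *contractive* if there are constants $\mathcal P_1\succ0$, $\beta>0$ such that $J\mathcal P_1+\mathcal P_1J^\top\preceq-\beta\mathcal P_1$ for every Jacobian $J$ of (5). All solutions then converge to a unique periodic one [18], whose error we denote by $e_*$. We write $\|\cdot\|_2$ for the root mean square over a period and $\hat e_k$ for complex Fourier coefficients. The quantities of interest are

$$
\mathcal E(\mathcal K)=\sup_{|w(0)|\le1}\|e_*\|_2,\qquad \mathcal E_\ell=\inf\{\mathcal E(\mathcal K):\mathcal K\text{ contractive}\}.
$$

Let $U_0,\mathcal Z_0,\mathcal Z_1$ collect noise-free samples of $u$, $\operatorname{col}(\xi,Q(x))$ and $\dot\xi$. Let $\mathcal M$ be the known matrix of [1], whose row space contains the sampled components of $w$. For a matrix $\mathcal R$, consider the SDP in $\mathcal P_1\succ0$, $\mathcal Y_1$, $\mathcal G_2$ and $\alpha>0$

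$$
\begin{bmatrix}\mathcal Z_0\\ \mathcal M\end{bmatrix}\begin{bmatrix}\mathcal Y_1&\mathcal G_2\end{bmatrix}=\begin{bmatrix}\mathcal P_1&0\\0&I\\0&0\end{bmatrix},\qquad
\begin{bmatrix}\mathcal Z_1\mathcal Y_1+(\mathcal Z_1\mathcal Y_1)^\top+\alpha I&\mathcal Z_1\mathcal G_2&\mathcal P_1\mathcal R\\ \star&-I&0\\ \star&\star&-I\end{bmatrix}\preceq0, \tag{6}
$$

which returns $\mathcal K=U_0[\mathcal Y_1\mathcal P_1^{-1}\ \ \mathcal G_2]$. The equality constraint gives $\mathcal Z_1\mathcal Y_1=\mathcal A_K\mathcal P_1$ and $\mathcal Z_1\mathcal G_2=\mathcal F_K$. By the strict bounded real lemma, the returned gain satisfies

$$
\mathcal A_K\text{ is Hurwitz},\qquad \|\mathcal R^\top(sI-\mathcal A_K)^{-1}\mathcal F_K\|_\infty<1. \tag{7}
$$

Conversely, if $\operatorname{col}(U_0,\mathcal Z_0,\mathcal M)$ has full row rank, every gain satisfying (7) is returned by some solution of (6).

The program of [1] uses $\mathcal R=\operatorname{col}(R^\top,0)$. We call a gain *admissible* if it satisfies (7) for this choice. Admissible gains are contractive [1, Proposition 1].

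## 3. A frequency-domain representation

Let $\mathbb C_+$ be the open right half-plane. Let $\mathbb A$ denote the matrix functions that are analytic in $\mathbb C_+$, continuous on its closure including $\infty$, and real on the real axis. Stable proper real rational functions are dense in $\mathbb A$.

We begin with two tools. The first is a version of a known fact [12].

**Lemma 1.** *Let $(\mathcal A,\mathcal B)$ be any stabilizable pair. If $\Xi,U\in\mathbb A$ satisfy $(sI-\mathcal A)\Xi=\mathcal BU+\mathcal F$ and $\|\mathcal R^\top\Xi\|_\infty<1$, then some gain satisfies (7).*

*Proof.* Take $K_0$ stabilizing and set $V=U-K_0\Xi$, so that $\Xi=(sI-\mathcal A-\mathcal BK_0)^{-1}(\mathcal F+\mathcal BV)$. The norm bound survives if $V$ is replaced by a close stable rational function, with realization $(A_V,B_V,C_V,D_V)$. The bounded real lemma for the resulting cascade $(\mathbf A,\mathbf F,[\mathcal R^\top\ 0])$ gives $\mathbf P\succ0$ with

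$$
\mathbf A\mathbf P+\mathbf P\mathbf A^\top+\mathbf F\mathbf F^\top+\mathbf P\operatorname{diag}(\mathcal R\mathcal R^\top,0)\mathbf P\prec0.
$$

The upper-left block is the bounded real inequality for $K=K_0+C_V\mathbf P_{21}\mathbf P_{11}^{-1}$ and $K_v=D_V$. ∎

**Lemma 2.** *Let $Z\subset i\mathbb R$ be finite and symmetric, and let $Y,Y'$ be bounded matrix functions on $i\mathbb R$. Suppose that $\sup\|Y\|<1$ and that $\limsup\|Y'\|<1$ at each point of $Z\cup\{\infty\}$. For every integer $\varrho\ge1$ there is a stable real rational scalar $\nu$, vanishing to order $\varrho$ on $Z\cup\{\infty\}$, such that $\sup\|\nu Y+(1-\nu)Y'\|<1$.*

*Proof.* Set

$$
h(s)=s+\sum_{z\in Z}\frac1{s-z},\qquad \nu_J=\Big(\frac1J\sum_{j=1}^J\frac1{1+2^{-j}h}\Big)^{\varrho}.
$$

Since $\operatorname{Re}h\ge0$ on the closed half-plane, $\nu_J$ is stable, and it has the required zeros. On the axis $h$ is imaginary. Hence the $j$-th term has real part in $[0,1]$ and imaginary part at most $\min(2^{-j}|h|,2^j/|h|)$ in modulus. The average is therefore within $4/J$ of $[0,1]$, and also within $|h|/J$ of $1$.

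As $J\to\infty$, $\nu_J$ thus approaches $[0,1]$ uniformly, and tends to $1$ uniformly outside any neighbourhood of $Z\cup\{\infty\}$. Choose a neighbourhood on which $\sup\|Y'\|<1$ and use the convexity of the norm. ∎

We now regard $v=Q(x)$ as an input, set $y=Rx$, and solve the plant equations for $(x,u)$ in terms of $(v,e,w)$:

$$
\Sigma(s)=\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix},\qquad
[\Pi\ \ \Lambda\ \ \Pi_w]=\Sigma^{-1}\begin{bmatrix}F&0&P\\-H&1&-Q_e\end{bmatrix},\qquad
[N\ \ L\ \ N_w]=[R\ \ 0]\,[\Pi\ \ \Lambda\ \ \Pi_w]. \tag{8}
$$

Thus $N$ is the transfer function from $v$ to $y$ along the zero dynamics.

Suppose that $\mathcal A_K$ is Hurwitz, and let the row $E$ be the closed-loop transfer function from $v$ to $e$. The transfer functions from $v$ to $(x,u)$ and to $y$ are then $\Pi+\Lambda E$ and $Y=N+LE$. The internal model gives $E(ik)=0$ for $|k|\le\ell$, and it removes the steady-state response of $e$ to $w$. Every periodic solution of (5) therefore satisfies

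$$
\hat e_k=E(ik)\hat v_k,\qquad \hat y_k=Y(ik)\hat v_k+\hat y^0_k,\qquad \hat y_k^0:=N_w(ik)\hat w_k. \tag{9}
$$

The trigonometric polynomial $y^0$ does not depend on the regulator.

**Assumption 1.**

(a) Some feedback $u=K_xx+K_vv$ makes $A+BK_x$ Hurwitz and $\|R(sI-A-BK_x)^{-1}(F+BK_v)\|_\infty<1$.

(b) $\det\Sigma(ik)\ne0$ for all $k\in\mathbb Z$.

(c) $\gamma_0:=\sup_{k\in\mathbb Z}\|N(ik)\|<1$.

This assumption is close to necessary. By the Hautus test, $(\mathcal A,\mathcal B)$ is stabilizable for all $\ell$ if and only if $(A,B)$ is stabilizable and (b) holds. If admissible gains exist for every $\ell$, then (a) follows from Lemma 1, and $\|N(ik)\|=\|Y(ik)\|<1$ for each $k$. The only case excluded is therefore $\|N(\infty)\|=1$. No minimum-phase property is assumed.

We denote by $E_0$ the transfer function from $v$ to $e$ under the feedback in (a), and set $Y_0=N+LE_0$.

**Definition 1.** A delay $\tau\ge0$ is *tolerable* if there is a row $E$, analytic in $\mathbb C_+$, such that

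1. $\Pi+\Lambda E$ has no poles in $\mathbb C_+$;
2. $\|N+LE\|\le1$ in $\mathbb C_+$;
3. $\limsup_{s\to+\infty}s^{-1}\log|E(s)|\le-\tau$.

The supremum of the tolerable delays is $\tau_*$.

By the Phragmén–Lindelöf principle, a function that is analytic and bounded by $M$ in $\mathbb C_+$ and satisfies condition 3 is bounded by $Me^{-\tau\operatorname{Re}s}$. Condition 3 thus says that the error starts to respond only after $\tau$ time units.

**Lemma 3.** *Let Assumption 1 hold and $L\not\equiv0$. There is a stable rational scalar $\psi\not\equiv0$, with $|\psi|\le1$ in $\mathbb C_+$, such that $|\psi E|\le1$ in $\mathbb C_+$ whenever $E$ satisfies conditions 1 and 2. Every sequence of such $E$ has a locally uniformly convergent subsequence, and the limit satisfies conditions 1 and 2.*

*Proof.* Write a nonzero entry of $L$ as a ratio of polynomials, $L_j=p_1/p_2$. Then $p_1E=p_1E_0+p_2(Y-Y_0)_j$, where $Y=N+LE$ and the subscript selects a row. So $\psi=\delta p_1/(s+1)^M$ works for large $M$ and small $\delta>0$. Montel's theorem applies to $\psi E$. The maximum principle gives convergence of $E$ near the zeros of $\psi$, and of $\Pi+\Lambda E$ near the poles of $\Pi$ and $\Lambda$. ∎

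In particular, for $L\not\equiv0$ we have $\tau_*=\infty$ if and only if $E=0$ satisfies conditions 1 and 2. Hence $\tau_*$ is finite when $v$ excites exponentially unstable zero dynamics, and also when $\|N\|$ exceeds $1$ between two harmonics.

The next result replaces a tolerable delay by any approximation of it, with a strict norm bound.

**Lemma 4.** *Let Assumption 1 hold. Then $\tau_*>0$, and $\tau_*=\infty$ if $L\equiv0$. Let $0\le\tau<\tau_*$, and let $\phi_\ell\in\mathbb A$ be scalars with $|\phi_\ell|\le1$. Suppose that on each disc centred at $0$ they extend analytically for large $\ell$ and converge uniformly to $e^{-\tau s}$. Then there are $\gamma<1$ and a bounded sequence of rows $h_\ell\in\mathbb A$ such that, for large $\ell$:*

*(i) $\Pi+\Lambda\phi_\ell h_\ell$ is analytic in $\mathbb C_+$ and continuous on the closed half-plane, with polynomial growth;*

*(ii) $\|N+L\phi_\ell h_\ell\|_\infty\le\gamma$.*

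*Proof.* See Appendix A. ∎

## 4. Data-based design of an exponentially accurate regulator

For $a=\cos\theta\in(0,1)$ define

$$
\begin{aligned}
\mathsf t(a)&=\frac2a\int_a^1\sqrt{1-a^2/t^2}\,dt=2\int_a^1\frac{\sqrt{1-r^2}}{r^2}\,dr=2(\tan\theta-\theta),\\
\mathsf k(a)&=2\int_a^1\operatorname{arccosh}\frac ta\,dt=2\int_a^1\frac{\sqrt{1-r^2}}{r}\,dr=2\log(\sec\theta+\tan\theta)-2\sin\theta .
\end{aligned}\tag{10}
$$

Both functions decrease from $\infty$ to $0$. By (1), $\mathsf t(a)<\tau_*$ if and only if $\mathsf k(a)<\kappa_*$.

The idea is to use the oscillators above the frequency $a\ell$ as a filter. At low frequencies the filter looks like the delay $\mathsf t(a)$, and above $\ell$ it is exponentially small. Let $\Omega=\lfloor a\ell\rfloor\ge1$, $q(s)=\sqrt{s^2+\Omega^2}$ (principal branch on $\mathbb C_+$) and $m_k=\sqrt{1-\Omega^2/k^2}$. Set

$$
\sigma_\ell(s)=\prod_{k=\Omega+1}^{\ell}\frac{q-m_ks}{q+m_ks},\qquad W_\ell(s)=\frac{\sigma_\ell^{-1}-\sigma_\ell}{2\ell\,q}. \tag{11}
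$$

**Lemma 5.**

*(i) The functions $\phi_\ell=\sigma_\ell$ satisfy the hypotheses of Lemma 4 with limit $e^{-\mathsf t(a)s}$. Moreover, $\sigma_\ell$ is analytic and zero at $ik$ for $\Omega<|k|\le\ell$.*

*(ii) $W_\ell=c_\ell^\top(sI-\Phi)^{-1}G$ for a real vector $c_\ell$, and $W_\ell$ has no poles other than those points.*

*(iii) $|W_\ell\sigma_\ell|\le2/\Omega$ on $i\mathbb R$, and $|kW_\ell(ik)|\ge\sinh(\mathsf k(a)\ell)/\ell$ for $|k|>\ell$.*

*Proof.* (i) Call the factors $\beta_k$. On the closed half-plane $\operatorname{Re}(q\bar s)\ge0$, so

$$
|\beta_k|\le1,\qquad |q+m_ks|^2\ge|q|^2+m_k^2|s|^2 .
$$

Also $q/s\to1$ at infinity, so $\sigma_\ell\in\mathbb A$. The function $q$ continues analytically to $|s|<\Omega$ and across the axis away from $\pm i\Omega$, and $q(\pm ik)=\pm ikm_k$. On a fixed disc,

$$
\log\sigma_\ell=-2\sum_k\operatorname{artanh}\frac{m_ks}{q}=-\frac{2s}{\Omega}\sum_km_k+O(\ell^{-2})\longrightarrow-\mathsf t(a)s .
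$$

(ii) Since $q^2-m_k^2s^2=\Omega^2(s^2+k^2)/k^2$, we have

$$
W_\ell=\frac{\prod_k(q+m_ks)^2-\prod_k(q-m_ks)^2}{2\ell q\prod_k(\Omega/k)^2(s^2+k^2)} .
$$

The numerator is odd in $q$. After division by $q$ it is a real polynomial in $s$ of degree less than $2(\ell-\Omega)$. So $W_\ell$ is strictly proper with simple poles among the eigenvalues of $\Phi$, and controllability of $(\Phi,G)$ gives $c_\ell$.

(iii) We have $1-\beta_k^2=4qm_ks/(q+m_ks)^2$ and $|q|^2+|s|^2\ge\max(\Omega^2,|s|^2)\ge\Omega|s|$. Therefore

$$
|W_\ell\sigma_\ell|\le\frac{\sum_k|1-\beta_k^2|}{2\ell|q|}\le\frac2{\ell\Omega}\sum_k\frac1{m_k}\le\frac{2}{\ell\Omega}\int_\Omega^\ell\frac{t\,dt}{\sqrt{t^2-\Omega^2}}\le\frac2\Omega .
$$

For $|k|>\ell$,

$$
0<\beta_j(ik)=\frac{m_k-m_j}{m_k+m_j}<\frac{1-m_j}{1+m_j}=e^{-2\operatorname{arccosh}(j/\Omega)} .
$$

Comparison with an integral gives $0<\sigma_\ell(ik)\le e^{-\ell\mathsf k(\Omega/\ell)}\le e^{-\ell\mathsf k(a)}$. Finally, $|q(ik)|\le|k|$. ∎

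The vector $c_\ell$ depends only on $a$ and on the internal model, so the designer knows it.

**Theorem 1.** *Let Assumption 1 hold, let $a\in(0,1)$, and set $\mathcal R=\operatorname{diag}(R^\top,c_\ell)$.*

*(i) Every gain satisfying (7), in particular every gain returned by (6), is admissible. For every $Q$ satisfying (3) and every $w(0)$, it guarantees*

$$
\|e_*\|_2\le\frac{\ell}{\sinh(\mathsf k(a)\ell)}\,\frac{\|\dot y^0\|_2}{\sqrt{1-\gamma_0^2}} . \tag{12}
$$

*(ii) If $\mathsf k(a)<\kappa_*$, such gains exist for all large $\ell$. Hence (6) is feasible for those $\ell$ if $\operatorname{col}(U_0,\mathcal Z_0,\mathcal M)$ has full row rank.*

*Proof.* (i) The transfer function in (7) is $\operatorname{col}(Y,W_\ell E)$, so the gain is admissible. For $|k|>\ell$, (9) gives

$$
|W_\ell(ik)|^2|\hat e_k|^2\le|\hat v_k|^2-|\hat y_k|^2 .
$$

For $|k|\le\ell$ we have $\hat e_k=0$ and

$$
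|\hat y_k|^2-|\hat v_k|^2\le(\gamma_0|\hat v_k|+|\hat y_k^0|)^2-|\hat v_k|^2\le\frac{|\hat y^0_k|^2}{1-\gamma_0^2}.
$$

By (3), $|\dot v|\le|\dot y|$ pointwise, so $\sum_kk^2(|\hat v_k|^2-|\hat y_k|^2)\le0$. Combining the three inequalities,

$$
\sum_{|k|>\ell}k^2|W_\ell(ik)|^2|\hat e_k|^2\le\sum_{|k|\le\ell}k^2\big(|\hat y_k|^2-|\hat v_k|^2\big)\le\frac{\|\dot y^0\|_2^2}{1-\gamma_0^2}.
$$

Lemma 5(iii) now yields (12).

(ii) Apply Lemma 4 with $\tau=\mathsf t(a)$ and $\phi_\ell=\sigma_\ell$, and set $E'=\sigma_\ell h_\ell$. By Lemma 5(iii), $\|W_\ell E'\|_\infty\to0$. So $\mathbf Y'=\operatorname{col}(N+LE',W_\ell E')$ has norm less than $1$ for all large $\ell$. Fix such an $\ell$.

The pair $(\mathcal A,\mathcal B)$ is stabilizable. Let $E''$ correspond to any stabilizing gain, and set $\mathbf Y''=\operatorname{col}(N+LE'',W_\ell E'')$. This function is stable, rational and strictly proper. On $Z=\{ik:|k|\le\Omega\}$ it equals $\operatorname{col}(N(ik),0)$, whose norm is at most $\gamma_0$. Lemma 2 gives $\nu$, vanishing on $Z\cup\{\infty\}$ to any prescribed order, with $\|\nu\mathbf Y'+(1-\nu)\mathbf Y''\|_\infty<1$.

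Set $E=\nu E'+(1-\nu)E''$ and

$$
\operatorname{col}(X,U)=\Pi+\Lambda E=\nu(\Pi+\Lambda E')+(1-\nu)(\Pi+\Lambda E'').
$$

If the order is large enough, $X,U\in\mathbb A$. Moreover $E/(s-ik)$ is continuous on the closed half-plane for every $|k|\le\ell$. Indeed, $E''$ vanishes at all these points, $\nu$ vanishes at those with $|k|\le\Omega$, and $\sigma_\ell$ vanishes at the others.

Hence $\Xi=\operatorname{col}(X,(sI-\Phi)^{-1}GE)$ belongs to $\mathbb A$. It satisfies $(sI-\mathcal A)\Xi=\mathcal BU+\mathcal F$ and $\mathcal R^\top\Xi=\nu\mathbf Y'+(1-\nu)\mathbf Y''$. Lemma 1 completes the proof. ∎

Two aspects of Theorem 1 deserve a comment.

(i) The second factor in (12) is independent of $\ell$ and of the gain, which is what the bound in [1] lacks. The designer need not know $\tau_*$, because feasibility of (6) for a trial value of $a$ certifies (12).

(ii) The decay does not come from smoothness of $Q$. The harmonics above $\ell$ are attenuated by high gain, and we claim no bound on $\mathcal K$. When $\tau_*<\infty$, high gain cannot replace the oscillators, as we show next.

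## 5. The lower bound

If $y^0$ is constant, (12) gives $e_*=0$. A lower bound therefore needs some excitation.

**Assumption 2.** Let $\mathcal H$ be the set of integers $k\ge1$ such that $N_w(ik)\omega_k\ne0$ for some $\omega_k$ with $S\omega_k=ik\omega_k$. The set $\mathcal H$ is nonempty and has greatest common divisor $1$.

Equivalently, $y^0$ has minimal period $2\pi$ for some $w(0)$. The first lemma provides a single library that exposes $E$ at all harmonics.

**Lemma 6.** *Let Assumptions 1 and 2 hold. There are a bounded $C^\infty$ library $Q$ satisfying (3) and a constant $C_0$ with the following property. For every $\ell\ge\ell_0$, every contractive gain is admissible and satisfies*

$$
|E(ik)|\le e^{C_0(1+\log^2k)}\,\mathcal E(\mathcal K)\qquad\text{for all }k\ge1. \tag{13}
$$

*Proof.* See Appendix B. ∎

The second lemma shows that the filter (11) is extremal: exponential attenuation forces a delay.

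**Lemma 7.** *Fix $a\in(0,1)$ and an integer $c\ge0$. For $\ell$ in an infinite set, let $f_\ell$ be a scalar rational function of degree at most $2\ell+1+c$, bounded by $1$ in $\mathbb C_+$. Suppose that, for integers $k$,*

$$
f_\ell(ik)=0\quad(|k|\le\ell),\qquad |f_\ell(ik)|\le e^{-\mathsf k(a)\ell}\quad(\ell^2\le k\le\ell^2+c).
$$

*Then $\limsup_\ell|f_\ell(s)|\le e^{-\mathsf t(a)s}$ for every real $s>0$.*

*Proof.* We may assume $f_\ell\not\equiv0$. Besides one zero at each $ik$, $|k|\le\ell$, the function has at most $c$ further zeros on the Riemann sphere. So one of the $c+1$ integers $k_0\in[\ell^2,\ell^2+c]$ has $ik_0$ at distance at least $1/2$ from all of them. Put

$$
u_\ell(\omega)=-\frac1\ell\log|f_\ell(i\ell\omega)|\ge0,\qquad I_\ell(r)=\frac1\pi\int_{-r}^r\frac{u_\ell(\omega)\,d\omega}{\sqrt{r^2-\omega^2}} .
$$

Fix $r>0$. The map $z\mapsto ir\ell(z+z^{-1})/2$ sends the unit disc conformally onto the complement of the segment $[-ir\ell,ir\ell]$. The preimage $z_0$ of $ik_0$ is positive and of exact order $1/\ell$. Apply the Poisson–Jensen formula at $z_0$ and discard the poles, whose contribution has the favourable sign. This gives

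$$
\mathsf k(a)\ell\le\frac{1+z_0}{1-z_0}\,\ell I_\ell(r)+\sum_j\log\Big|\frac{1-\bar z_jz_0}{z_0-z_j}\Big|,
$$

where the $z_j$ are the preimages of the zeros that lie off the segment.

A zero $ik$ with $r\ell<|k|\le\ell$ has $|z_j|=e^{-\operatorname{arccosh}(|k|/(r\ell))}\ge r/2$. Its term is $\operatorname{arccosh}(|k|/(r\ell))+O(1/\ell)$. These terms add up to $\ell\mathsf k(r)+O(1)$, where we set $\mathsf k(r)=0$ for $r\ge1$.

On $|z-z_0|\le z_0/2$ the derivative of the map is $O(\ell^3)$. Each of the at most $c$ further zeros therefore has $1/|z_0-z_j|=O(\ell^3)$ and contributes $O(\log\ell)$. We conclude that

$$
\liminf_\ell I_\ell(r)\ge\mathsf k(a)-\mathsf k(r). \tag{14}
$$

We now average over $r$. For real $s>0$,

$$
\int_{\max(a,|\omega|)}^\infty\frac{dr}{r^2\sqrt{r^2-\omega^2}}=\frac{1-\sqrt{(1-\omega^2/a^2)_+}}{\omega^2}\le\frac1{\max(a^2,\omega^2)}\le\frac{1+s^2/(a\ell)^2}{\omega^2+s^2/\ell^2}.
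$$

Poisson's inequality in $\mathbb C_+$ and Tonelli's theorem then give

$$
-\log|f_\ell(s)|\ge\frac s\pi\int_{\mathbb R}\frac{u_\ell(\omega)\,d\omega}{\omega^2+s^2/\ell^2}\ge\frac{s}{1+s^2/(a\ell)^2}\int_a^\infty\frac{I_\ell(r)}{r^2}\,dr .
$$

By Fatou's lemma, (14) and an integration by parts, the lower limit of the last integral is at least

$$
\int_a^\infty\frac{\mathsf k(a)-\mathsf k(r)}{r^2}\,dr=-\int_a^1\frac{\mathsf k'(r)}r\,dr=\mathsf t(a).\qquad ∎
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\tau_*<\infty$, and let $Q$ be the smooth library of Lemma 6. Then*

$$
\lim_{\ell\to\infty}\frac1\ell\log\mathcal E_\ell=-\kappa_* .
$$

*Proof.* Theorem 1 shows that the upper limit is at most $-\kappa_*$.

Suppose that the lower limit is less than $-\mathsf k(a)$ for some $a$ with $\mathsf k(a)>\kappa_*$. Then there are $\epsilon>0$ and, for infinitely many $\ell$, contractive gains with $\mathcal E(\mathcal K)\le e^{-(\mathsf k(a)+\epsilon)\ell}$. By Lemma 6 these gains are admissible, so their transfer functions $E_\ell$ satisfy conditions 1 and 2 of Definition 1.

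Since $\tau_*<\infty$, we have $L\not\equiv0$. Take $\psi$ from Lemma 3 and set $c=n+\deg\psi$. By (13), each entry of $\psi E_\ell$ satisfies the hypotheses of Lemma 7 for large $\ell$.

Let $E$ be a limit point given by Lemma 3. It satisfies conditions 1 and 2, and $|\psi(s)E(s)|\le\sqrt d\,e^{-\mathsf t(a)s}$ for $s>0$. So $\mathsf t(a)$ is tolerable. This contradicts $\mathsf t(a)>\tau_*$. ∎

The lower bound holds however the gain is found, even if the plant is known exactly. It therefore concerns the regulator (4) and constant-metric contraction, and cannot be removed by better data or a better program.

From (10), $\kappa_*\sim\tau_*$ as $\tau_*\to0$, while $\kappa_*=2\log\tau_*-2+o(1)$ as $\tau_*\to\infty$.

**Example 1.** Let $z>0$, $0<\mu<1$, and consider

$$
\dot x_1=u,\qquad \dot x_2=z\,(x_2-x_1+\mu Q(x)),\qquad e=x_1-w_1,\qquad \dot w_1=w_2,\quad \dot w_2=-w_1,
$$

with $d=1$ and $R=[1\ \ 0]$. Here $N=0$, $L=1$, $y^0=w_1$ and

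$$
\Pi+\Lambda E=\operatorname{col}\Big(E,\ \frac{z(\mu-E)}{s-z},\ sE\Big).
$$

The only zero of the plant is $z$. Assumption 1(a) follows from Lemma 1 with $E=\mu(z+p)/(s+p)$ and $p$ large. The other assumptions are immediate.

Conditions 1–3 read $E(z)=\mu$ and $|E(s)|\le e^{-\tau\operatorname{Re}s}$. Hence $\tau_*=z^{-1}\log(1/\mu)$, attained by $E=e^{-\tau_*s}$. For $z=1$ and $\mu=1/2$, (1) gives $\theta\approx0.891$ and $\kappa_*\approx0.524$. Asymptotically, each added oscillator can multiply the error by about $0.59$, and for the library of Lemma 6 no smaller factor is possible.

In contrast, the robot arm of [1, Example 1] has $N=0$ and no zeros, so $\tau_*=\infty$.

## 6. The case of general linear regulators

One may hope to do better with other frequencies or with additional states. Consider any regulator

$$
\dot\eta=A_c\eta+B_c\operatorname{col}(x,Q(x),e),\qquad u=C_c\eta+D_c\operatorname{col}(x,Q(x),e),\qquad\eta\in\mathbb R^{n_c}. \tag{15}
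$$

The closed loop again has the form (5), and contractivity and $\mathcal E$ are defined as before.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $\kappa>\pi\tau_*/4$. For all large $n_c$, every contractive regulator (15) that achieves $e\to0$ when $Q$ is replaced by zero has $\mathcal E\ge e^{-\kappa n_c}$.*

*Proof.* These regulators satisfy (9). The proof of Lemma 6 uses only (9) and the form of (5), so the lemma applies to them.

Suppose that the claim fails along a sequence $n_c\to\infty$. Fix $\kappa'\in(\pi\tau_*/4,\kappa)$ and set $\epsilon=e^{-\kappa'n_c}$. Each entry $f$ of $\psi E$ has degree at most $n_c+c$, with $c=n+\deg\psi$. By (13), $|f(ik)|\le\epsilon$ for $1\le k\le n_c^2$ once $n_c$ is large.

The set of $\omega\in[1,n_c^2]$ where $|f(i\omega)|>\epsilon$ consists of open intervals that contain no integer. Their endpoints are zeros of the even rational function $|f(i\omega)|^2-\epsilon^2$, and a shared endpoint is a multiple zero. This function has at most $n_c+c$ positive zeros, so the intervals have total length at most $(n_c+c)/2$.

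The Poisson kernel is even and decreases in $|\omega|$. Hence, for fixed $s>0$,

$$
-\log|f(s)|\ge\kappa'n_c\,\frac2\pi\int_{1+(n_c+c)/2}^{n_c^2}\frac{s\,d\omega}{s^2+\omega^2}\longrightarrow\frac{4\kappa'}\pi\,s .
$$

As in the proof of Theorem 2, the delay $4\kappa'/\pi>\tau_*$ is tolerable, which is a contradiction. ∎

With $n_c=2\ell+1$ states, the exponent in $\ell$ is thus at most $\pi\tau_*/2$. As $\tau_*\to0$, the ratio of this bound to $\kappa_*$ tends to $\pi/2$. We do not claim that Theorem 3 is sharp.

## 7. Conclusions and future work

For plants with scalar input and error that satisfy Assumption 1, the $1/\ell$ estimate of [1] can be replaced by an exponential one, at the price of one more column in the SDP. When $\tau_*<\infty$ and Assumption 2 holds, the exponent (1) is the best that can be guaranteed over the libraries satisfying (3).

We have not treated several regulated outputs, state-dependent metrics or noisy data. It would also be of interest to find the optimal rate under a prescribed bound on the gains, and the exact exponent for the regulators (15).

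## Appendix A. Proof of Lemma 4

Let $b$ be the monic polynomial whose roots are the poles of $\Lambda$ in the closed right half-plane, with their orders. The function $\Pi+\Lambda E_0$ is stable. So, for $E$ analytic at a point of that half-plane, $\Pi+\Lambda E$ is analytic there if and only if $(E-E_0)/b$ is. Fix $\varrho\ge1$ with $\Lambda(s)=O(|s|^{\varrho-1})$ at infinity.

*Step 1: a solution that decays at infinity.* By Hermite interpolation there is a stable real rational row $E'=O(|s|^{-\varrho})$ such that $b$ divides $E'-E_0$. By Assumption 1(c), $N$ is proper and $\|N(\infty)\|<1$. The function $Y'=N+LE'$ is stable and equals $N(\infty)$ at infinity.

Apply Lemma 2 to $Y_0$ and $Y'$ with $Z=\emptyset$, and put $E_1=\nu E_0+(1-\nu)E'$. Then $E_1=O(|s|^{-\varrho})$, $b$ divides $E_1-E_0$, and $Y_1=N+LE_1$ satisfies $\|Y_1\|_\infty<1$.

*Step 2: a family of solutions.* Let $\phi$ be analytic and nonzero at the roots of $b$. There is a unique $\chi_\phi=1+p(s)/(s+1)^{\deg b}$, with $\deg p<\deg b$, such that $b$ divides $\phi\chi_\phi-1$. The coefficients of $p$ depend continuously on finitely many derivatives of $\phi$ at the roots of $b$.

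For a row $g\in\mathbb A$ with $bg=O(|s|^{-\varrho})$, set

$$
E[\phi,g]=\phi\,(\chi_\phi E_1+bg),\qquad Y[\phi,g]=N+LE[\phi,g]=Y_1+bL\Big(\frac{\phi\chi_\phi-1}{b}E_1+\phi g\Big).
$$

The same expansion with $b\Lambda$ in place of $bL$ shows that $\Pi+\Lambda E[\phi,g]$ has property (i) of the lemma.

Let $\phi_\ell\to e^{-\tau s}$ as in the statement. Then $Y[\phi_\ell,g]\to Y[e^{-\tau s},g]$ on compact subsets of the axis, and $Y[\phi_\ell,g]-Y_1=O(1/|s|)$ uniformly in $\ell$. The convergence is therefore uniform.

Write $Y_t=Y[e^{-ts},0]$ for a real parameter $t\geq0$, and from now on denote the function $Y_1$ of Step 1 by $\bar Y$. The same argument gives $Y_t\to\bar Y$ uniformly as $t\to0$, so $\tau_*>0$.

It remains to find, for $\tau<\tau_*$, a row $g$ with

$$
\|Y[e^{-\tau s},g]\|_\infty<1, \tag{16}
$$

since $h_\ell=\chi_{\phi_\ell}E_1+bg$ then proves the lemma. If $L\equiv0$, then $g=0$ works for every $\tau$, and $\tau_*=\infty$. Assume from now on that $L\not\equiv0$.

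*Step 3: a strict operator bound.* By spectral factorization, $bL=\Theta\,o$. Here $\Theta$ is a stable real rational column with $|\Theta|=1$ on the axis. The real rational scalar $o$ has no zeros in $\mathbb C_+$ and no finite poles in its closure. Then

$$
Y_t=\bar Y+\Theta g_t,\qquad g_t=o\,\frac{e^{-ts}\chi_{e^{-ts}}-1}{b}\,E_1=O(1/|s|).
$$

Let $P_t$ be the orthogonal projection of the Hardy space $H^2$ onto the complement of $e^{-ts}\Theta H^2$. Set $\Gamma_tf=P_tY_tf$ for $f\in H^2$.

The operator $P_t\Theta$ acts by truncation to the time interval $[0,t]$, followed by multiplication by $\Theta$. Since $g_t\in H^2$, the operator $P_t\Theta g_t$ is Hilbert–Schmidt. As $\|\bar Y\|_\infty<1$, the operator $I-\Gamma_t^*\Gamma_t$ is a compact perturbation of an invertible one.

Choose a tolerable delay $\tau'>\tau$, with $E$ as in Definition 1, and let $Y=N+LE$. For $t\le\tau'$ we have $Y-Y_t=\Theta h$, where $h=o\,(E-E[e^{-ts},0])/b$ is analytic in $\mathbb C_+$. The function $h$ is bounded, because $|\Theta|\ge1/2$ outside a compact subset of $\mathbb C_+$. It satisfies condition 3 with delay $t$, so $h\in e^{-ts}H^\infty$. Consequently

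$$
\Gamma_t=P_tY,\qquad\|\Gamma_t\|\le1\qquad(0\le t\le\tau').
$$

Suppose that $\|\Gamma_\tau\|=1$. By the Fredholm alternative, some $f\ne0$ has $\|\Gamma_\tau f\|=\|f\|$. This means that $\|Yf\|=\|f\|$ and $Yf\perp e^{-\tau s}\Theta H^2$.

For $0\le\delta\le\tau'-\tau$, the function $Ye^{-\delta s}f$ is then orthogonal to $e^{-(\tau+\delta)s}\Theta H^2$, which contains $e^{-\tau's}\Theta H^2$. So all the functions $e^{-\delta s}f$ lie in the kernel of $I-\Gamma_{\tau'}^*\Gamma_{\tau'}$. They are linearly independent, while the kernel is finite-dimensional. This contradiction shows that $\|\Gamma_\tau\|<1$.

*Step 4: lifting and regularization.* We use the following consequence of the commutant lifting theorem [16]. If $\Psi\in H^\infty$ is a column with $|\Psi|=1$ almost everywhere on the axis and $Y\in H^\infty$, then $\min_{g\in H^\infty}\|Y+\Psi g\|_\infty$ equals the norm of the map that sends $f\in H^2$ to the projection of $Yf$ onto $H^2\ominus\Psi H^2$.

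With $\Psi=e^{-\tau s}\Theta$ we obtain $g'\in H^\infty$ such that $\|Y_\tau+\Psi g'\|_\infty<1$. Averaging $g'(s)$ with $\overline{g'(\bar s)}$, we may take $g'$ real. The functions $Y_\tau$ and $\Psi$ are uniformly continuous on the closed half-plane. The bound therefore persists when $g'$ is replaced by $g''(s)=g'(s+\epsilon)$ with $\epsilon>0$ small, and $g''$ is continuous up to the axis.

Let $Z$ be the set of zeros of $o$ on the axis. The function $g_\tau$ vanishes on $Z\cup\{\infty\}$, so $Y_\tau=\bar Y$ there. Lemma 2, applied to $Y_\tau+\Psi g''$ and $Y_\tau$, gives $\nu$ with $\|Y_\tau+\Psi\nu g''\|_\infty<1$.

If $\nu$ vanishes to a sufficiently high order, then $g=\nu g''/o$ belongs to $\mathbb A$ and $bg=O(|s|^{-\varrho})$. Since $Y[e^{-\tau s},g]=Y_\tau+\Psi\nu g''$, this proves (16). ∎

## Appendix B. Proof of Lemma 6

Choose a real unit vector $\rho$ with $\rho^\top N_w(ik)\omega_k\ne0$ for all $k\in\mathcal H$. Adjusting amplitudes and phases, we find an initial condition $\bar w$ for which

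$$
\rho^\top y^0(t)=p(t):=\frac1{|\mathcal H|}\sum_{k\in\mathcal H}\cos kt .
$$

By Assumption 2, $c_1t^2\le1-p(t)\le c_2t^2$ on $[-\pi,\pi]$, for some $c_1,c_2>0$.

*The library.* Let $\beta$ be smooth, supported in $(-1,1)$, with $0\le\beta\le1$ and $\beta=1$ on $[-1/2,1/2]$. Let $\varepsilon_j$ run cyclically through the coordinate vectors of $\mathbb R^d$, and set

$$
\varphi(\zeta)=\sum_{j\ge j_0}e^{-j^2}\beta\big(8^j(\zeta-2^{-j})\big)\,\varepsilon_j .
$$

The function $\varphi$ is $C^\infty$. For large $j_0$, the terms have disjoint supports in $(0,1)$ and $|\varphi'|\le1/4$.

Next, let $\Delta_1,\Delta_2,\dots$ be dense in the unit ball of the matrices that map $y$ to $v$, and let $y_j=(j+2)\rho$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $0$, vanishes for $t\ge1/4$, and satisfies $-1\le t\chi'(t)\le0$. Define

$$
Q(x)=\tilde Q(Rx),\qquad \tilde Q(y)=\varphi(\rho^\top y)+\sum_{j\ge1}\chi(|y-y_j|)\,\Delta_j(y-y_j).
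$$

All the terms have disjoint supports. The Jacobian of the $j$-th term of the sum is $\Delta_j$ times a symmetric matrix with eigenvalues among $\chi$ and $\chi+t\chi'$, both in $[-1,1]$. So (3) holds. The second derivatives of $\tilde Q$ are bounded.

The sum is bounded by $1/4$ and supported in $\{\rho^\top y\ge2\}$. Hence

$$
|\tilde Q(y)-\tilde Q(y')|\le\tfrac12|y-y'|\qquad\text{whenever }\rho^\top y'\le1. \tag{17}
$$

*Contractive gains are admissible.* The Jacobian of $\tilde Q$ at $y_j$ is $\Delta_j$, and $R$ is onto. With $\mathcal R=\operatorname{col}(R^\top,0)$, contractivity and density therefore give

$$
(\mathcal A_K+\mathcal F_K\Delta\mathcal R^\top)\mathcal P_1+\mathcal P_1(\mathcal A_K+\mathcal F_K\Delta\mathcal R^\top)^\top\prec0\qquad\text{for all }\|\Delta\|\le1.
$$

By Petersen's lemma [17], this is equivalent to the existence of $\lambda>0$ with

$$
\mathcal A_K\mathcal P_1+\mathcal P_1\mathcal A_K^\top+\lambda\mathcal F_K\mathcal F_K^\top+\lambda^{-1}\mathcal P_1\mathcal R\mathcal R^\top\mathcal P_1\prec0 .
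$$

This is the bounded real inequality for $\mathcal P_1/\lambda$, so (7) holds.

*The estimate.* The constants below do not depend on the regulator. Take $w(0)=2^{-j}\bar w$ with $j$ large, so that $|w(0)|\le1$, and set $v^0=\tilde Q(y^0)$. Since $\rho^\top y^0=2^{-j}p\le2^{-j}$, only the terms of $\varphi$ with index at least $j$ are active. Thus, uniformly in $t$,

$$
v^0=e^{-j^2}\beta\big(4^j(p-1)\big)\varepsilon_j+O(e^{-(j+1)^2}),\qquad \Big\|\frac{\partial\tilde Q}{\partial y}(y^0)\Big\|=O(8^je^{-j^2}).
$$

In steady state, $\|y-y^0\|_2\le\|v\|_2$ by (9) and admissibility. By (17), $\|v\|_2\le\|v^0\|_2+\frac12\|v\|_2$. Hence $\|y-y^0\|_2\le2e^{-j^2}$. Taylor's formula then shows that the mean of $|v-v^0|$ is $O(8^je^{-2j^2})$.

On $[-\pi,\pi]$ the pulse $\beta(4^j(p-1))$ is even and nonnegative. It vanishes for $|t|\ge c_1^{-1/2}2^{-j}$ and equals $1$ for $|t|\le(2c_2)^{-1/2}2^{-j}$. For $k\le c_1^{1/2}2^j$ we have $\cos kt\ge1/2$ on its support, so its $k$-th Fourier coefficient $\lambda_{jk}$ is at least $c_32^{-j}$, with $c_3>0$. It follows that

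$$
\hat v_k=e^{-j^2}\lambda_{jk}(\varepsilon_j+\delta_{jk}),\qquad |\delta_{jk}|=O\big(2^je^{-2j}+16^je^{-j^2}\big).
$$

In particular $|\delta_{jk}|\le1/(2\sqrt d)$ for all large $j$.

Given $k\ge1$, consider $d$ consecutive values of $j$ that are large enough for the above to hold. They can be taken of size $O(1+\log k)$. For one of them, $|E(ik)\varepsilon_j|\ge|E(ik)|/\sqrt d$. Then (9) gives

$$
\mathcal E(\mathcal K)\ge|\hat e_k|=|E(ik)\hat v_k|\ge\frac{c_32^{-j}e^{-j^2}}{2\sqrt d}\,|E(ik)|,
$$

which is (13). ∎
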